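# A short proof of finite convergence for the Ancestral Benders' algorithm, with branching when separation fails

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained convergence proof for the Ancestral Benders' cutting plane algorithm of Qi and Sen. The setting is theirs: mixed-integer variables in both stages, bounded integer variables, finitely many scenarios, relatively complete recourse and solvable linear relaxations. One pigeonhole argument handles both the Benders' cuts and the disjunctive cuts. It uses neither the convergence theorem for cutting plane trees nor extreme point solutions of the cut generation problem. As originally printed, the algorithm can cycle when no violated cut exists, so we specify a branching step for that event. With this step, and provided second-stage solves do not remain truncated forever, the algorithm finds an optimal solution in finitely many steps.

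**Keywords** Two-stage stochastic mixed-integer programs · Benders' decomposition · Multi-term disjunctive cuts · Finite convergence

**Mathematics Subject Classification** 90C15 · 90C11

## 1 Introduction

Benders' decomposition [2] is finite because its cuts come from the extreme points and rays of a fixed polyhedron. With integer recourse, a common approach is to strengthen the second-stage relaxations by cuts that are parametric in the first-stage decision. Sherali and Fraticelli [9] and Sen and Higle [8] do so for binary first stages, and Sherali and Zhu [10] combine such cuts with a subdivision of the first stage into boxes. The subproblems then change during the run, and Benders' count no longer applies directly.

Qi and Sen [6] introduced the Ancestral Benders' cutting plane (ABC) algorithm for general mixed-integer variables in both stages. Their main result is its finite convergence. The argument consists of a sufficient condition for the first stage (their Proposition 1) and its verification for two second-stage procedures, CPT-D and BB-D (their Propositions 3 and 4). The verification relies on the convergence theorem of Chen, Küçükyavuz and Sen [3] for cutting plane trees. It also assumes extreme point solutions of the cut generation linear program (CGLP).

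We replace this machinery by two observations. First, adding a disjunctive cut does not change the disjunctive set from which it was derived. Second, among infinitely many points of a polyhedron, two have the same tight constraints. The second fact is textbook material, and our use of it is a variant of the extreme point count in [2], which Hosseini and Turner [5] also use for deepest cuts. Our contribution is to show that these observations suffice for both stages.

The problem is

$$\min_{x\in X\cap Q_1}\; c^\top x+\sum_{\omega\in\Omega}p(\omega)f(x,\omega), \tag{1}$$

$$f(x,\omega)=\min\{g(\omega)^\top y \mid T(\omega)x+W(\omega)y\ge r(\omega),\ y\in Y\cap Q_2\}. \tag{2}$$

Here $Q_1$ and $Q_2$ are boxes, and $X$ consists of the points of $X_L=\{x\mid Ax\le b\}$ whose designated components are integer. The set $Y$ requires designated components of $y$ to be integer. We assume the following throughout.

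- **A1** $X\cap Q_1\neq\emptyset$, and $Q_1,Q_2$ give every integer variable finite integer bounds.
- **A2** $\Omega$ is finite, and all probabilities $p(\omega)$ are positive.
- **A3** Problem (2) is feasible for every $x\in X_L\cap Q_1$ and every $\omega$.
- **A4** On $X_L\cap Q_1$, the function $c^\top x$ is bounded below, the expected recourse is at least a known constant $-M$, and the linear relaxation of (2) has an optimal vertex.

A1–A3 are the assumptions of [6]. A4 spells out the boundedness under which the linear programs in [6] are solved. Continuous variables may be unbounded, and all second-stage data may be random.

One qualification is unavoidable: the convergence claim is false for the algorithm exactly as printed. The CGLP may have no violated cut to offer, and the algorithm may then cycle (Example 1). The underlying weakness of scenario-wise convexification is known [4, 11]. A correction [7] to [6] has appeared, but we have not been able to consult its text. Our comments therefore concern the original article, and we claim no priority for detecting or repairing the defect. We retain the whole problem class and branch when separation fails. We also use the standard CGLP, with separate multipliers for each term (see Remark 1).

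Section 2 proves the first-stage result. Section 3 treats the two second-stage procedures and derives the main result, Proposition 4. Section 4 shows why the extra branching is needed.

## 2 The Ancestral Benders' algorithm

Write $s=(x,(y(\omega))_{\omega\in\Omega})$ for a point of the deterministic equivalent of (1). Let $S$ be its feasible set, and put $G(s)=\sum_\omega p(\omega)g(\omega)^\top y(\omega)$.

The algorithm maintains a branch-and-bound (B&B) tree whose leaves are the active nodes. A node $t$ specifies bounds on the variables, with first-stage box $Q_1^t$. Let $S_t$ be the set of points of $S$ within these bounds. Fixing the integer variables in all possible ways shows that $S_t$ is a finite union of polyhedra.

A *split* takes an integer variable with range $[l,u]$ and an integer $q$ with $l\le q<u$. It creates two children, with ranges $[l,q]$ and $[q+1,u]$. Children inherit all cuts, and no cut is deleted. We call $t$ a *first-stage node* if only components of $x$ were split to reach it. All nodes in [6] are of this kind, and others arise only in Sect. 3.3.

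For each scenario, node $t$ stores a polyhedron $P(t,\omega)$ in $(x,y)$-space. It is defined by $x\in X_L$, the linear constraints of (2), the bounds of the node, and parametric cuts. Each such cut must hold at $(x,y(\omega))$ for every $s\in S_t$. The relaxed subproblem is

$$f_L(x,\omega)=\min\{g(\omega)^\top y\mid (x,y)\in P(t,\omega)\}. \tag{3}$$

Optimal dual solutions of (3) at $x^k$, weighted by $p(\omega)$, give a Benders' cut $\eta\ge\beta^k(x)$ with $\beta^k$ affine. By strong and weak duality,

$$\beta^k(x^k)=\sum_\omega p(\omega)f_L(x^k,\omega),\qquad \beta^k(x)\le G(s)\quad\text{for all } s\in S_t. \tag{4}$$

The master problem at $t$ is

$$v^t=\min\{c^\top x+\eta\mid x\in X_L\cap Q_1^t,\ \eta\ge -M,\ (x,\eta)\text{ satisfies the Benders' cuts of }t\}, \tag{5}$$

with $v^t=\infty$ if it is infeasible.

**Algorithm 1 (ABC).** Start with the root node and the incumbent value $V=\infty$. Iteration $k$ is as follows.

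1. Select an active node $t$ with least $v^t$. If $v^t\ge V$, stop. Otherwise let $x^k$ solve (5). If $x^k\notin X$, split $t$ on a fractional integer variable and end the iteration.
2. For each $\omega$, call a second-stage procedure at $x^k$. It adds parametric cuts to $P(t,\omega)$, and it may return a point $y^k(\omega)\in Y$ with $(x^k,y^k(\omega))\in P(t,\omega)$.
3. Add the cut $\eta\ge\beta^k(x)$ to node $t$. If every call returned a point, form $s^k=(x^k,(y^k(\omega))_\omega)\in S_t$. If $c^\top x^k+G(s^k)<V$, make $s^k$ the incumbent and update $V$.

We use tolerance zero, since a positive tolerance only stops the run earlier. Fathoming is implicit, because a node with $v^t\ge V$ is never processed again.

Call iteration $k$ *exact* if it produces $s^k$ with $G(s^k)=\beta^k(x^k)$. At a first-stage node, this means that $f_L(x^k,\omega)=f(x^k,\omega)$ for all $\omega$, with minimizers available to update the incumbent.

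**Lemma 1** *Let $K$ be a finite union of polyhedra. For $k=1,2,\dots$, let $a^k$ minimize an affine function $\varphi_k$ over $K$. Then there are $j<k$ such that $a^k$ minimizes $\varphi_j$ and $a^j$ minimizes $\varphi_k$ over $K$.*

*Proof* Describe each polyhedron by finitely many inequalities. By pigeonhole, there are $j<k$ such that $a^j$ and $a^k$ lie in the same polyhedron and make the same inequalities tight. That polyhedron contains $a^j+\varepsilon(a^j-a^k)$ for small $\varepsilon>0$. Optimality of $a^j$ therefore gives $\varphi_j(a^k)\le\varphi_j(a^j)$. The other claim is symmetric. ∎

**Proposition 1** *Assume A1–A4. Whatever second-stage procedure is used, and whatever further splits are made, Algorithm 1 performs finitely many splits and finitely many exact iterations. If it stops, its incumbent is optimal.*

*Proof* The sum of the ranges of the integer variables drops by at least one from parent to child. The tree thus has bounded depth, and there are finitely many splits.

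Suppose there are infinitely many exact iterations. Then infinitely many occur at one node $t$. For each of these, (4) says that $s^k$ minimizes $\varphi_k(s)=G(s)-\beta^k(x)$ over $S_t$, with value zero. Lemma 1 gives two of them, $j<k$, with $\beta^j(x^k)=G(s^k)$. Cut $j$ is present in iteration $k$, so the least bound in that iteration satisfies

$$v^t\ \ge\ c^\top x^k+\beta^j(x^k)\ =\ c^\top x^k+G(s^k).$$

After Step 3, the right side is at least $V$. Bounds never decrease, so the next iteration stops, a contradiction.

Finally, the sets $S_t$ of the active nodes cover $S$, and $(x,G(s))$ is feasible in (5) for each $s\in S_t$. At termination all $v^t\ge V$, so no point of $S$ costs less than $V$. ∎

This contains Proposition 1 of [6]. Its hypothesis is that, at each node, every sufficiently late visit is exact or has $v^t\ge V$. By the result above, such a run is finite and ends at an optimum.

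## 3 Second-stage approximations from multi-term disjunctions

Fix $t$, $\omega$ and $x^k$, and suppose (3) is feasible at $x^k$. At a first-stage node this follows from A3. Write $P$ for the current $P(t,\omega)$, and $z=(x,y)$.

Both procedures use a second tree, obtained from $Q_2$ by splitting integer components of $y$. Its leaves cover $Y\cap Q_2$, and by A1 it admits only finitely many splits. Let $U$ be the set of all $z$ whose $y$-part lies in a leaf. At a point $\bar z\in P\setminus U$, the CGLP is

$$\min_{(\pi,\pi_0)\in\Pi}\ \pi^\top\bar z-\pi_0,\qquad 
\Pi=\{(\pi,\pi_0)\in N\mid \pi^\top z\ge\pi_0\ \text{ for all } z\in P\cap U\}. \tag{6}$$

The normalization $N$ is either the cube $\|(\pi,\pi_0)\|_\infty\le1$, as in [6, (23)], or the set $\|\pi\|_1\le1$, which corresponds to [6, (27)] after scaling. By Farkas' lemma, $\Pi$ is the projection of Balas' linear system [1], with one block of multipliers for each leaf that meets $P$. In particular, $\Pi$ is a polyhedron.

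Any optimal solution of (6) with negative value supplies a cut $\pi^\top z\ge\pi_0$ that $\bar z$ violates. The cut is valid because every point of $P$ with $y\in Y$ lies in $U$. We say that a call *fails*, and we end it, if (6) supplies no cut or if an added cut makes (3) infeasible at $x^k$.

### 3.1 Pure cutting planes

**Algorithm 2 (CPT-D).** Start with the single leaf $Q_2$, and repeat the following steps. The call is *truncated* if it is abandoned on reaching a limit of $D$ cuts.

1. Find an optimal vertex $\bar y$ of (3) at $x^k$. If $\bar y\in Y$, return it.
2. If $\bar y$ lies in a leaf, split that leaf at $\lfloor\bar y_j\rfloor$ for a fractional integer variable $y_j$.
3. Now $\bar z=(x^k,\bar y)\notin U$. Solve (6) and add the cut to $P$.

**Proposition 2** *Assume A1–A4.*

*(a) A call of CPT-D is finite, even with $D=\infty$.*

*(b) If it returns $y$, then $g(\omega)^\top y=f_L(x^k,\omega)$.*

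*(c) If $t$ is a first-stage node and $x^k$ is a vertex of $X_L\cap Q_1^t$, the call does not fail. Hence it ends with $f_L(x^k,\omega)=f(x^k,\omega)$ when $D$ is large enough.*

*Proof* (a) Suppose infinitely many cuts are added. After the last split, $U$ is fixed. Each further cut holds on $P\cap U$, so adding it changes neither $P\cap U$ nor $\Pi$. Let cut $d$ be generated at $z^d$. Apply Lemma 1 to these later cuts, with $K=\Pi$ and $\varphi_d(\pi,\pi_0)=\pi^\top z^d-\pi_0$. We obtain $d<e$ such that cut $d$ is optimal in (6) at $z^e$, and is therefore violated by $z^e$. But $z^e$ satisfies all earlier cuts, a contradiction.

(b) The returned point solves (3).

(c) By A3, $P\cap U$ always contains a point $(x^k,y)$. So (3) stays feasible and (6) is bounded. If $\bar z$ is the midpoint of two points of $P$, both have $x=x^k$ because $x^k$ is a vertex. Both then have $y=\bar y$ because $\bar y$ is a vertex. Thus $\bar z$ is a vertex of $P$, and it is the unique minimizer over $P$ of some linear function $\pi^\top z$.

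The set $P\cap U$ is a finite union of polyhedra that misses $\bar z$. On it, this function attains a minimum $\pi_0>\pi^\top\bar z$. A positive multiple of $(\pi,\pi_0)$ lies in $\Pi$, so (6) supplies a cut. The last assertion follows from (a) and (b). ∎

### 3.2 Cuts from a branch-and-bound tree

**Algorithm 3 (BB-D).**

1. Apply B&B to $\min\{g(\omega)^\top y\mid(x^k,y)\in P,\ y\in Y\}$. Keep all its leaves, fathomed or not, and its optimal solution $y^*$ if there is one. The call is *truncated* if this search is abandoned at a limit of $D$ nodes.
2. Find an optimal vertex $\bar y$ of (3) at $x^k$. If $\bar z=(x^k,\bar y)\in U$, stop, and return $y^*$ unless the call was truncated. Otherwise solve (6), add the cut to $P$, and repeat Step 2.

**Proposition 3** *Under A1–A4, all three conclusions of Proposition 2 hold for BB-D.*

*Proof* The proofs of (a) and (c) apply unchanged. For (b), suppose an untruncated call reaches $\bar z\in U$. Then some leaf has a feasible relaxation, so the completed search did find a solution $y^*$. Every leaf of that search has relaxation value at least $g(\omega)^\top y^*$, which gives $g(\omega)^\top\bar y\ge g(\omega)^\top y^*$. Since $y^*$ remains feasible in (3), equality holds. ∎

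### 3.3 Convergence of the complete method

It remains to say what happens when a call fails. Each of the following rules ends the current iteration of Algorithm 1.

- **R1** If a call fails and some integer component $x_i^k$ lies strictly between its bounds at $t$, split $t$ into $x_i\le x_i^k$ and $x_i\ge x_i^k+1$.
- **R2** If the call for $\omega$ fails and R1 does not apply, take its last relaxed solution $\bar y$. Since $\bar z\notin U$, some integer component $\bar y_j$ is fractional. Split $t$ into $y_j(\omega)\le\lfloor\bar y_j\rfloor$ and $y_j(\omega)\ge\lceil\bar y_j\rceil$.
- **R3** If (3) is infeasible for some $\omega$ at the start of Step 2, make no calls. Add to (5) a Benders' feasibility cut, violated by $x^k$, from an extreme ray of the dual cone of (3).

R1 follows the idea of Sherali and Zhu [10] of moving the first-stage solution to a corner of its box. R2 is branching in $(x,y)$-space, as in Weninger and Wolsey [12]. It changes one bound in one subproblem, so the decomposition is preserved. By A3, R3 can occur only below an R2 split. Feasibility cuts hold on $S_t$, so Proposition 1 is unaffected.

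The requirement in [6] that $D$ be large enough is needed only in the following weak form.

- **(T)** If infinitely many iterations make second-stage calls, then infinitely many of them truncate no call.

**Proposition 4 (Finite convergence)** *Assume A1–A4 and (T). Algorithm 1, with CPT-D or BB-D and rules R1–R3, stops after finitely many steps with an optimal solution of (1). If all first-stage variables are integer, R2 and R3 are never used. If they are all binary, none of the rules is used.*

*Proof* By Propositions 2 and 3, every iteration is finite. Moreover, an iteration that makes calls and truncates none either is exact or ends in a split. Proposition 1 allows only finitely many such iterations. By (T), only finitely many iterations make calls at all.

After the last call and the last split, all polyhedra $P(t,\omega)$ are fixed, and every nonterminal iteration applies R3. Each adds a cut that is new at its node and comes from a finite list of extreme rays. Hence the algorithm stops, and its incumbent is optimal by Proposition 1.

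At a first-stage node, part (c) of Propositions 2 and 3 shows that a call can fail only if $x^k$ is not a corner of $Q_1^t$. If all first-stage variables are integer, R1 then applies, so by induction every node is a first-stage node. If they are binary, $x^k$ is always a corner. ∎

**Remark 1** The CGLP printed in [6] makes all terms share their multipliers on the first-stage constraints, which restricts $\Pi$. The proof in [6] treats the rows of that CGLP as fixed once the disjunction is fixed. Under the same premise, our finiteness argument and the first assertion of Proposition 4 hold for it too, since they need only a fixed polyhedron of valid cuts. Part (c) requires separate multipliers, as Example 1 shows.

**Remark 2** For BB-D, any schedule with $D\to\infty$ satisfies (T), because A1 bounds the size of the search. For CPT-D, any $D\ge1$ satisfies (T) if the tree of each pair $(t,\omega)$ is kept between calls. Indeed, the proof of Proposition 2(a) does not use that $x^k$ is fixed, so each pair receives finitely many cuts in total. We do not claim (T) for the implementation of CPT-D in [6], which restarts the tree and raises $D$ by two in each iteration.

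## 4 Illustrative examples

Both examples satisfy A1–A4, with $c=0$ and two equally likely scenarios. A variable absent from a scenario is fixed at zero there.

**Example 1 (The printed algorithm can cycle).** Let $x\in\{0,1,2\}$, $M=2$, and

$$f(x,1)=\min\{2y\mid 2y\ge x,\ y\in\{-1,0,1,2\}\},$$
$$f(x,2)=\min\{2w\mid w\ge x-1,\ w\ge 1-x\}.$$

The objective values at $x=0,1,2$ are $1,1,2$. With vertex solutions of (5), the first two iterations visit $0$ and $2$. They produce the cuts $\eta\ge1-x/2$ and $\eta\ge3x/2-1$. The unique master solution is then $(x,\eta)=(1,1/2)$.

In scenario 1, the relaxed solution $(x,y)=(1,1/2)$ is the midpoint of the feasible points $(0,0)$ and $(2,1)$. No valid cut removes it. Thus $f_L(1,1)=1<2=f(1,1)$ for every $D$, and every later Benders' cut has value $1/2$ at $x=1$. The master solution stays integral, so the algorithm of [6] never branches and never closes the gap. Rule R1 resolves this.

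With shared first-stage multipliers, the same point survives even on the box $[0,1]$, where $x=1$ is a vertex. Every available cut is then the sum of an inequality valid on the box and one valid for the disjunction with $x$ unrestricted. The point $(1,1/2)$ satisfies both.

**Example 2 (First-stage boxes do not suffice for continuous variables).** Let $x\in[0,1]^2$ be continuous, $M=1$, $\delta=x_1-x_2$, and

$$f(x,1)=\min\{w\mid w\ge\delta-2y,\ w\ge-\delta-2(1-y),\ y\in\{0,1\}\}=-|\delta|,$$
$$f(x,2)=\min\{w\mid w\ge\delta,\ w\ge-\delta\}=|\delta|.$$

The objective is identically zero. In any finite cover of the square by boxes, some box contains points $(a,a)$ and $(b,b)$ with $a<b$. It also contains $(a,b)$, $(b,a)$ and their midpoint $m$. On this box each $f_L(\cdot,\omega)$ is a convex minorant of $f(\cdot,\omega)$, so $f_L(m,1)\le a-b$ and $f_L(m,2)\le0$.

Every Benders' cut of that node, inherited or not, is therefore at most $(a-b)/2$ at $m$, and the node bound is negative. No rule that only subdivides the first stage into boxes can close the gap in finitely many steps. A rule of another kind, such as R2, is necessary.

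## 5 Conclusion

Under A1–A4 and (T), finite convergence of the ABC algorithm with rules R1–R3 follows from two applications of Lemma 1. In the second stage, a repeated set of tight constraints would make the current point violate a cut that it already satisfies. In the first stage, it makes an earlier Benders' cut tight at the current solution, which closes the gap. Neither argument needs basic dual solutions or a prior convergence theorem for cutting planes.
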